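\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[algo2e,vlined,ruled,linesnumbered]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumptions}{Assumptions}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Inexact Proximal Quasi-Newton Method\\ with Global Rates $O(1/k^2)$ and $O(1/k^3)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scheinberg and Tang proved that an inexact proximal quasi-Newton method converges at the rate $O(1/k)$ on convex composite problems. We show that their scheme is faster when its matrices come from a damped BFGS formula that is reset each time the iteration count doubles. The rate is $O(1/k^2)$ if the smooth term has a Lipschitz Hessian, and $O(1/k^3)$ if it has a Lipschitz third derivative. For sparse logistic regression with normalized data, the latter bound is independent of the numbers of features and samples. The method is monotone, uses no extrapolation and computes at most two gradients per iteration. No bounds on the Hessian approximations are assumed, and the subproblems may be solved by randomized coordinate descent.
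\end{abstract}

\section{Introduction}

We consider the convex composite problem
\begin{equation}\label{prob}
\min_{x\in\R^n}F(x)\equiv f(x)+g(x),
\end{equation}
where $f:\R^n\to\R$ is convex with an $L$-Lipschitz gradient, and $g$ is proper, closed and convex. The motivating case is $g(x)=\lambda\|x\|_1$, which includes the Lasso and sparse logistic regression. A proximal quasi-Newton method for \eqref{prob} repeats three operations.
\begin{itemize}
\item It builds a quadratic model of $f$ at $x^k$ from $\nabla f(x^k)$ and a positive definite matrix $H_k$.
\item It minimizes the sum of this model and $g$ up to an error $\phi_k$.
\item It keeps the result if $F$ has dropped by a fixed fraction of the predicted amount. Otherwise it enlarges $H_k$ and tries again.
\end{itemize}

The main theorem of Scheinberg and Tang \cite{ST} gives $F(x^k)-F^*=O(1/k)$ for this scheme. It assumes that $\sigma I\preceq H_k\preceq MI$, that $g$ is Lipschitz on the initial level set, that the iterates stay within a distance $D$ of the solutions, and that $\phi_k\le a^2/k^2$. These hypotheses do not distinguish a quasi-Newton matrix from a multiple of the identity, and under them the exponent cannot be improved. We ask what is gained when $H_k$ does come from a quasi-Newton formula.

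The paper has three main results.
\begin{enumerate}
\item Let $\nu\in[0,2]$ measure the smoothness of $f$, with constant $S$. The values $\nu=0,1,2$ correspond to a Lipschitz first, second and third derivative. Let $A$ be a matrix that bounds the curvature of $f$ from above, for instance $A=LI$. With damped BFGS matrices, the exact method satisfies
\begin{equation}\label{headline}
F(x^k)-F^*\le C\left(D^2\min\Big\{\frac{L}{k^2},\frac{\tr A}{k^3},\frac{n^2L}{k^4}\Big\}
+\frac{SD^{2+\nu}}{k^{1+\nu}}+\frac{F(x^0)-F^*+LD^2}{k^3}\right),
\end{equation}
where $C$ depends only on the sufficient decrease parameter (Theorem~\ref{th:main}).

\item The rates $O(1/k^2)$ and $O(1/k^3)$ persist with errors $\phi_k=O(1/k^4)$ and $\phi_k=O(1/k^5)$, respectively. Neither error exponent can be lowered for this method. In dimension $n=4k+1$, the first term of \eqref{headline} is attained up to a constant (Proposition~\ref{pr:sharp}).

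\item The same rates hold with high probability when each subproblem is given a prescribed number of randomized coordinate descent steps (Theorem~\ref{th:rcd}).
\end{enumerate}

We now compare these results with earlier work. Lee and Wright \cite{LW} obtained the rate $O(1/k)$ with a fixed relative accuracy in the subproblems and without Lipschitz continuity of $g$. Peng, Zhang and Zhang \cite{PZZ} sharpened it to $o(1/k)$. To our knowledge, no better rate has been published for this scheme on convex problems without a growth condition. Global rates for BFGS itself are known when $g=0$, both with strong convexity \cite{JJM,Rod} and without it \cite{DJYZ}. The proximal SR1 methods of \cite{WFO1,WFO2} are analyzed under strong convexity or a Kurdyka--{\L}ojasiewicz inequality.

Faster rates are known for other schemes. Extrapolation gives $O(1/k^2)$ with only a Lipschitz gradient \cite{BT}. Its variable metric versions \cite{JST,GS} impose monotonicity conditions on the matrices, which quasi-Newton formulas need not satisfy. Regularized Newton methods reach $O(1/k^2)$ for $\nu=1$ \cite{NP} and $O(1/k^3)$ for $\nu=2$ \cite{DMN}, with an exact Hessian at every iteration. Bound \eqref{headline} gives these two exponents from gradients and function values alone.

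The best quasi-Newton rate we know of for convex problems is $O(\min\{k^{-2},nk^{-3}\})$, due to Mokhtari and Patitucci \cite{MP}, who improve on \cite{JM}. It holds for $g=0$ and $\nu=1$, and uses extrapolation and finite-difference probes. For $\nu=2$, our rate $O(\min\{k^{-2},n^2k^{-4}\}+k^{-3})$ is smaller by a factor of order $\min\{k/n,n\}$ when $k\ge n$, and it allows a nonsmooth term. This gain requires one more derivative, and our bound involves $D$ in place of the initial distance. For $\nu=1$ and $k\gg n$ their bound is the better one. In fixed dimension and at very high accuracy, cutting-plane methods have better gradient complexity than either.

Our proof follows $\|x^k-x^*\|^2$ measured in the current metric. Section~3.1 of \cite{ST} uses such a quantity too, and assumes that the changes of metric add a bounded amount to it. We show that the changes of metric can help. A BFGS update subtracts one rank-one matrix and adds another. Along $x^{k+1}-x^*$, and up to controlled errors, the subtracted term typically exceeds the added one by a multiple of $k(F(x^k)-F^*)$. This lets us use a potential function of the kind familiar from accelerated methods \cite{BT,Nes}. The determinant argument below goes back to Powell \cite{Pow76} and Byrd and Nocedal \cite{BN}, and we accumulate errors in the manner of \cite{SLB}.

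Section~\ref{sec:alg} describes the method, and Section~\ref{sec:basic} gives the assumptions and basic lemmas. Section~\ref{sec:rate} proves the convergence rate and examines its sharpness. Section~\ref{sec:rcd} treats randomized coordinate descent.

\section{Algorithmic framework}\label{sec:alg}

Write $\|u\|_H^2=u^\top Hu$. The model of $F$ and the linearization error of $f$ are
\begin{align*}
Q(H,u,x)&=f(x)+\ip{\nabla f(x)}{u-x}+\tfrac12\|u-x\|_H^2+g(u),\\
B(x,h)&=f(x+h)-f(x)-\ip{\nabla f(x)}{h}.
\end{align*}
For $u\in\dom F$ they are related by
\begin{equation}\label{FQ}
F(u)-Q(H,u,x)=B(x,u-x)-\tfrac12\|u-x\|_H^2 .
\end{equation}
As in \cite{ST}, $p_{H,\phi}(x)$ denotes any point $u$ with
\begin{equation}\label{inexact}
Q(H,u,x)\le F(x)\quad\text{and}\quad Q(H,u,x)\le\min_vQ(H,v,x)+\phi .
\end{equation}

Given $G\succ0$, $s\ne0$ and $y$ with $y^\top s\ge0$, set
\[
r=\frac{y^\top s}{s^\top Gs},\qquad
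\theta=\begin{cases}\frac{4}{5(1-r)},& r<\frac15,\\ 1,&\frac15\le r\le2,\\ \sqrt{2/r},& r>2,\end{cases}
\qquad \bar y=\theta y+(1-\theta)Gs,
\]
and define
\begin{equation}\label{update}
G^+=G-\frac{Gss^\top G}{s^\top Gs}+\frac{\bar y\bar y^\top}{\bar y^\top s}.
\end{equation}
For $s=0$ we put $G^+=G$ and $r=\theta=1$. When $\frac15\le r\le2$, this is the ordinary BFGS update. The damping for small $r$ is Powell's \cite{Pow78}. Damping for large $r$ was studied by Al-Baali \cite{AB}; the square root is chosen for our analysis.

\begin{algorithm2e}[h]
\caption{Proximal quasi-Newton method}\label{alg:main}
Choose $0<\rho\le1$, $x^0\in\dom F$ and positive numbers $\gamma_0,\gamma_1,\ldots$\;
\For{$j=0,1,2,\ldots$}{
Set $G_{2^j-1}=\gamma_jI$\;
\For{$k=2^j-1,\ldots,2^{j+1}-2$}{
Compute $x^{k+1}$ and $z^k$ by Algorithm~\ref{alg:prox}\;
Set $s_k=z^k-x^k$ and $y_k=\nabla f(z^k)-\nabla f(x^k)$\;
Form $G_k^+$ from $(G_k,s_k,y_k)$ by \eqref{update}, and set $G_{k+1}=G_k^++2^{-j}\gamma_jI$\;
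}}
\end{algorithm2e}

\begin{algorithm2e}[h]
\caption{Prox parameter update at iteration $k$}\label{alg:prox}
\For{$\mu=1,\frac12,\frac14,\ldots$}{
Set $H=G_k/\mu$ and compute a trial point $u=p_{H,\phi_k}(x^k)$\;
If $F(x^k)-F(u)\ge\rho\,(F(x^k)-Q(H,u,x^k))$, accept $u$ and leave the loop\;
}
Set $\mu_k=\mu$, $H_k=H$ and $x^{k+1}=u$\;
Let $z^k$ be the last rejected trial point, or $x^{k+1}$ if none was rejected\;
\end{algorithm2e}

The model, the error criterion and the acceptance test are those of \cite{ST}; we have only specified how $H_k$ is chosen. Backtracking by scaling the matrix appears in \cite{LW}. Updating from a rejected step is customary in SR1 trust-region methods \cite{NW}.

We call the iterations with a given $j$ a \emph{cycle}. When one cycle is under discussion, we write $\ell=2^j$, $\gamma=\gamma_j$, $k_0=\ell-1$ and $k_1=k_0+\ell$. In that context $G_{k_1}$ is the matrix before it is reset.

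\section{Assumptions and basic results}\label{sec:basic}

The following assumptions are in force throughout.

\begin{assumptions}\label{as}\leavevmode
\begin{enumerate}
\item[(i)] Problem \eqref{prob} has a solution $x^*$, and $\|x^k-x^*\|\le D$ for all $k$.
\item[(ii)] The matrix $A\neq0$ satisfies $0\preceq A\preceq LI$ and $B(x,h)\le\frac12h^\top Ah$ for all $x,h$.
\item[(iii)] There are $\nu\in[0,2]$ and $S\ge0$ such that, at every iterate $x$,
\begin{equation}\label{smooth}
B(x,\alpha h)\le\alpha^2\big(2B(x,h)+S\|h\|^{2+\nu}\big)\qquad\text{for }|\alpha|\le1,\ \|h\|\le2D.
\end{equation}
\end{enumerate}
\end{assumptions}

Part (i) is also assumed in \cite{ST}, and it holds if the initial level set is bounded. Part (ii) always holds with $A=LI$, and part (iii) always holds with $\nu=0$ and $S=L/2$. For quadratic $f$ we may take $\nu=2$ and $S=0$. The next lemma covers the other cases of interest. Its use of convexity to control the third derivative follows \cite{Nes21,DMN}.

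\begin{lemma}\label{lem:smooth}
Inequality \eqref{smooth} holds if $0<\nu\le1$ and $\nabla^2f$ is H\"older continuous with exponent $\nu$ and constant $S$. It also holds if $1<\nu\le2$ and $\nabla^3f$ is H\"older continuous with exponent $\nu-1$ and constant $S$.
\end{lemma}

\begin{proof}
In both cases
\begin{equation}\label{hess}
\nabla^2f(v+z)\preceq2\nabla^2f(v)+S\|z\|^\nu I .
\end{equation}
This is immediate in the first case. In the second, $\nabla^2f(v-z)\succeq0$, and the matrix
\[
\nabla^2f(v+z)+\nabla^2f(v-z)-2\nabla^2f(v)=\int_0^1\big(\nabla^3f(v+uz)-\nabla^3f(v-uz)\big)[z]\,du
\]
has norm at most $2^{\nu-1}\nu^{-1}S\|z\|^\nu\le S\|z\|^\nu$.

Now $B(x,\alpha h)=\alpha^2\int_0^1(1-u)\,h^\top\nabla^2f(x+u\alpha h)h\,du$. Apply \eqref{hess} with $v=x+uh$ and $z=u(\alpha-1)h$. The claim follows because $\int_0^1(1-u)(2u)^\nu du=\frac{2^\nu}{(\nu+1)(\nu+2)}\le1$.
\end{proof}

Let $r_k,\theta_k$ be the values of $r,\theta$ at iteration $k$, let $\Lambda=SD^{2+\nu}$, and put
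\begin{gather*}
\Delta_k=F(x^k)-F^*,\qquad e_k=x^k-x^*,\qquad N_k=\|e_k\|_{G_k}^2,\qquad P_k=\Delta_k+B(x^k,-e_k),\\
\delta_k=2\Big(\frac{\Delta_k-\Delta_{k+1}}{\rho}+\phi_k\Big),\qquad m_k=\max\{1,r_k/2\},\qquad \hat\mu_k=\min\{1,2\mu_k\}.
\end{gather*}
Thus $\hat\mu_k$ is the parameter that produced $z^k$. Note that $P_k\ge\Delta_k\ge\Delta_{k+1}\ge0$.

\begin{lemma}\label{lem:trial}
Algorithm~\ref{alg:prox} terminates, and $1/\hat\mu_k\le4m_k$. If $(\mu,w)$ is either $(\mu_k,x^{k+1}-x^k)$ or $(\hat\mu_k,s_k)$, then
\begin{align}
\pi(\mu):=F(x^k)-\min_uQ(G_k/\mu,u,x^k)&\le\delta_k,\label{t0}\\
\|w\|_{G_k}^2&\le6\mu\delta_k,\label{t1}\\
\ip{e_k}{G_kw}&\le\mu(\delta_k-P_k)+\sqrt{2\mu\phi_kN_k}.\label{t2}
\end{align}
Moreover, $B(x^k,x^{k+1}-x^k)\le4\delta_k$.
\end{lemma}

\begin{proof}
Write $x=x^k$. By \eqref{FQ} and the first condition in \eqref{inexact}, a trial point is accepted whenever $B(x,u-x)\le\frac12\|u-x\|_H^2$. This happens at the latest when $H\succeq LI$. If $z^k$ was rejected, convexity gives
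\[
y_k^\top s_k\ge B(x,s_k)>\|s_k\|_{G_k}^2/(2\hat\mu_k),
\]
so $1/\hat\mu_k<2r_k\le4m_k$. If it was accepted, then $\hat\mu_k=1$.

The acceptance test and \eqref{inexact} give $\pi(\mu_k)\le\delta_k/2$. By convexity of $g$, for every $h$,
\[
Q(G_k/\mu,x+h/2,x)-F(x)\le\tfrac12\big(Q(G_k/(2\mu),x+h,x)-F(x)\big).
\]
Hence $\pi(2\mu)\le2\pi(\mu)$, which proves \eqref{t0}.

Let $H=G_k/\mu$, and let $x+w^\circ$ minimize $Q(H,\cdot,x)$. Strong convexity gives
\[
Q(H,u,x)\ge F(x)-\pi(\mu)+\tfrac12\|u-x-w^\circ\|_H^2\qquad\text{for all }u.
\]
Take $u=x$, $u=x+w$ and $u=x^*$ in turn. Since $Q(H,x^*,x)=F(x)-P_k+\frac12\|e_k\|_H^2$, we get
\[
\|w^\circ\|_H^2\le2\delta_k,\qquad\|w-w^\circ\|_H^2\le2\phi_k\le\delta_k,\qquad\ip{e_k}{Hw^\circ}\le\delta_k-P_k .
\]
The first two bounds give \eqref{t1}, because $(1+\sqrt2)^2<6$. The last two and the Cauchy--Schwarz inequality give \eqref{t2}. Finally, \eqref{FQ}, \eqref{t1} and $F(x^{k+1})\le F(x)$ give $B(x,x^{k+1}-x)\le\pi(\mu_k)+3\delta_k\le4\delta_k$.
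\end{proof}

The accuracy condition in \eqref{inexact} enters the proof of the rate only through this lemma. It is therefore needed only for the two points $x^{k+1}$ and $z^k$.

We turn to the matrices. If $W\succ0$ and $W\succeq A$, then $y_k^\top W^{-1}y_k\le y_k^\top s_k$. This is co-coercivity of the gradient \cite[Theorem 2.1.5]{Nes} in the norm $\|\cdot\|_W$. In particular, $y_k^\top s_k=0$ forces $y_k=0$. Put $v_k=y_k/\sqrt{y_k^\top s_k}$, with $v_k=0$ if $y_k=0$. Then
\begin{equation}\label{coco}
v_k^\top W^{-1}v_k\le1\ \text{ for all such }W,\qquad\text{and so}\qquad\|v_k\|^2\le L .
\end{equation}

\begin{lemma}\label{lem:update}
We have $G_k^+\succ0$ and
\[
\tfrac45m_k^{-1/2}\le\theta_k\le m_k^{-1/2},\qquad\det G_k^+\ge\tfrac15m_k^{1/2}\det G_k .
\]
If $s_k\ne0$, then for every $h$,
\begin{equation}\label{upd}
\|h\|_{G_k^+}^2\le\|h\|_{G_k}^2+\theta_k\Big(\ip{v_k}{h}^2-\frac{\ip{h}{G_ks_k}^2}{\|s_k\|_{G_k}^2}\Big).
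\end{equation}
\end{lemma}

\begin{proof}
The case $s_k=0$ is trivial, so assume $s_k\ne0$ and drop the index. The bounds on $\theta$ follow from its definition. The ratio $\bar r=\bar y^\top s/s^\top Gs=1-\theta+\theta r$ equals $\frac15$ in the first range of $r$, equals $r$ in the second, and is at least $2\sqrt m$ in the third. Since $\bar r>0$, the standard properties of the BFGS formula \cite[Chapter 6]{NW} give $G^+\succ0$ and $\det G^+=\bar r\det G$.

By the Cauchy--Schwarz inequality,
\[
\ip{\bar y}{h}^2\le\big(\theta\,y^\top s+(1-\theta)\|s\|_G^2\big)\Big(\theta\ip{v}{h}^2+(1-\theta)\frac{\ip{h}{Gs}^2}{\|s\|_G^2}\Big).
\]
The first factor is $\bar y^\top s$. Substituting in \eqref{update} gives \eqref{upd}.
\end{proof}

The next lemma shows that $m_k$ is moderate on average, provided that $\gamma$ is not much smaller than
\begin{equation}\label{gbar}
\bar\gamma(\ell)=\min\Big\{L,\ \frac{\tr A}{\ell},\ \frac{n^3L}{\ell^3}\Big\}.
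\end{equation}

\begin{lemma}\label{lem:det}
Consider a cycle with $\gamma\ge\bar\gamma(\ell)/\kappa$, where $\kappa\ge1$, and let $K=40\kappa$. Then
\begin{equation}\label{det}
\prod_{k=k_0}^{k_1-1}m_k\le K^{2\ell}.
\end{equation}
The cycle computes at most $(4+2\log_2K)\ell$ trial points, and its matrices satisfy $(\gamma/\ell)I\preceq G_k\preceq(2\gamma+\ell L)I$.
\end{lemma}

\begin{proof}
Let $V_k=\sum_{i=k_0}^{k-1}v_iv_i^\top$ and $U_k=(1+\frac{k-k_0}{\ell})\gamma I+V_k$. By \eqref{upd} and induction, $G_k\preceq U_k$ and $G_k^+\preceq U_k+v_kv_k^\top$. This gives the upper eigenvalue bound. The lower one comes from the shift $(\gamma/\ell)I$.

If $0\prec X\preceq Y$ and $\beta\ge0$, then $\det(I+\beta X^{-1})\ge\det(I+\beta Y^{-1})$. So adding $\beta I$ to both matrices does not decrease $\det X/\det Y$. With Lemma~\ref{lem:update}, this yields
\[
\frac{\det G_{k+1}}{\det U_{k+1}}\ge\frac{\det G_k^+}{\det(U_k+v_kv_k^\top)}
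\ge\frac{\det G_k}{\det U_k}\cdot\frac{m_k^{1/2}/5}{1+v_k^\top(\gamma I+V_k)^{-1}v_k}.
\]
The ratio $\det G_k/\det U_k$ equals $1$ at $k_0$ and is at most $1$ at $k_1$. With $V=V_{k_1}$, it follows that
\begin{equation}\label{det2}
5^{-\ell}\prod_km_k^{1/2}\le\prod_k\big(1+v_k^\top(\gamma I+V_k)^{-1}v_k\big)=\det(I+V/\gamma).
\end{equation}

Write $\bar\gamma=\bar\gamma(\ell)$. Form $W$ from $A$ by raising to $\bar\gamma$ every eigenvalue below $\bar\gamma$. By \eqref{coco}, adding the terms $v_kv_k^\top$ to $W$ one at a time at most doubles the determinant at each step. Since $V$ has rank at most $\ell$,
\[
\det(I+V/\gamma)\le\kappa^\ell\det(I+V/\bar\gamma)\le\kappa^\ell\,\frac{\det(W+V)}{\bar\gamma^n}\le(2\kappa)^\ell\,\frac{\det W}{\bar\gamma^n}.
\]
Now $\log(\det W/\bar\gamma^n)=\sum_i\log_+(\lambda_i(A)/\bar\gamma)$, where $\log_+u=\log\max\{1,u\}\le u/\mathrm e$. According to which entry attains the minimum in \eqref{gbar}, this sum is zero, at most $\ell/\mathrm e$, or at most $3n\log_+(\ell/n)\le3\ell/\mathrm e$. In each case $\det W/\bar\gamma^n\le4^\ell$, and \eqref{det2} gives \eqref{det}.

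By Lemma~\ref{lem:trial}, iteration $k$ uses $1+\log_2(1/\mu_k)\le4+\log_2m_k$ trial points. Summing and using \eqref{det} gives the count.
\end{proof}

\section{Analysis of the convergence rate}\label{sec:rate}

We first bound the term that the update adds in \eqref{upd}. The bound uses \eqref{smooth} only along the direction $h$. It therefore holds however far the trial point $z^k$ is from $x^k$.

\begin{lemma}\label{lem:curv}
For all $\|h\|\le2D$ and $T\ge1$,
\[
\ip{v_k}{h}^2\le8T\,B(x^k,h)+4S\|h\|^{2+\nu}T^{-\nu}+4T^2\,y_k^\top s_k .
\]
\end{lemma}

\begin{proof}
Drop the index and let $c=y^\top s$. We may assume $c>0$. The function $B(x,\cdot)$ is convex and nonnegative, vanishes at $0$, and has gradient $y$ at $s$. Hence $B(x,h/T)\le B(x,h)/T$, and $B(x,u)\ge\ip{y}{u}-c$ for every $u$. Take $u=\pm\alpha h/T$ with $0<\alpha\le1$, and apply \eqref{smooth} to $h/T$. This gives
\[
\frac{\alpha}{T}|\ip{y}{h}|\le c+\alpha^2b,\qquad\text{where }b=\frac{2B(x,h)}{T}+\frac{S\|h\|^{2+\nu}}{T^{2+\nu}} .
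\]
For $\alpha^2=c/(b+c)$ the right-hand side is at most $2c$. Squaring gives $\ip{y}{h}^2/c\le4T^2(b+c)$, which is the claim.
\end{proof}

\subsection{A single iteration}

\begin{lemma}\label{lem:step}
Let $k_0\le k<k_1$ and $\omega_k=m_k^{-3/4}$. For every $t\ge1$,
\begin{equation}\label{step}
N_{k+1}\le N_k-12\,\omega_kt\Delta_k+2000\,t^2\delta_k+50\,t\sqrt{\phi_kN_k}+\varepsilon(t),
\end{equation}
where $\varepsilon(t)=136\Lambda t^{-\nu}+(LD^2+12\Delta_0)t^{-2}+\gamma D^2/\ell$.
\end{lemma}

\begin{proof}
Drop the index $k$. Put $w=x^{k+1}-x^k$, $e_+=e+w$ and $N^+=\|e_+\|_{G^+}^2$. Since $N_{k+1}\le N^++\gamma D^2/\ell$, it suffices to bound $N^+$. From \eqref{t1}, \eqref{t2}, $P\ge0$ and $\mu\le1$,
\begin{equation}\label{move}
\|e_+\|_G^2=N+2\ip{e}{Gw}+\|w\|_G^2\le N+8\delta+3\sqrt{\phi N}.
\end{equation}

\emph{Case 1: $s=0$.} A zero step is never rejected, so $w=0$, $\mu=\omega=1$ and $N^+=N$. Inequality \eqref{t2} gives $0\le-\Delta+\delta+\sqrt{2\phi N}$. Multiplying it by $12t$ yields \eqref{step}.

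\emph{Case 2: $s\ne0$ and $t<m^{1/4}$.} Here $\theta\le t^{-2}$. By \eqref{coco}, \eqref{upd} and \eqref{move},
\[
N^+\le N+8\delta+3\sqrt{\phi N}+LD^2t^{-2}.
\]
Also $\omega t\le t^{-2}$, so $0\le-12\omega t\Delta+12\Delta_0t^{-2}$. Adding the two inequalities yields \eqref{step}.

\emph{Case 3: $s\neq0$ and $T:=tm^{-1/4}\ge1$.} We estimate the two rank-one terms in \eqref{upd} at $h=e_+$.

For the added term, apply Lemma~\ref{lem:curv} to $-e$ and to $w$. We have $B(x,-e)=P-\Delta$ and $S\|w\|^{2+\nu}\le16\Lambda$. Lemma~\ref{lem:trial} gives $B(x,w)\le4\delta$ and $y^\top s=r\|s\|_G^2\le12m\delta$. Therefore
\begin{align}
\ip{v}{e_+}^2&\le2\ip{v}{e}^2+2\ip{v}{w}^2\nonumber\\
&\le16T(P-\Delta)+64T\delta+136\Lambda T^{-\nu}+16T^2y^\top s\nonumber\\
&\le16T(P-\Delta)+256\,mT^2\delta+136\Lambda T^{-\nu}.\label{added}
\end{align}

For the subtracted term, \eqref{t1}, \eqref{t2} and $\mu\le\hat\mu$ give
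\[
\ip{e_+}{Gs}\le\ip{e}{Gs}+\|w\|_G\|s\|_G\le\hat\mu(7\delta-P)+\sqrt{2\hat\mu\phi N}.
\]
We use $X^2/Y\ge-2\xi X-\xi^2Y$, valid for $Y>0$, with $\xi=8T/\hat\mu$. Together with \eqref{t1} and $1/\hat\mu\le4m$, it gives
\begin{align}
\frac{\ip{e_+}{Gs}^2}{\|s\|_G^2}
&\ge16T(P-7\delta)-16T\sqrt{2\phi N/\hat\mu}-384\,T^2\delta/\hat\mu\nonumber\\
&\ge16TP-46T\sqrt{m\phi N}-1648\,mT^2\delta.\label{removed}
\end{align}

When \eqref{removed} is subtracted from \eqref{added}, $P$ cancels. So \eqref{upd} becomes
\[
N^+\le\|e_+\|_G^2+\theta\big(-16T\Delta+1904\,mT^2\delta+46T\sqrt{m\phi N}+136\Lambda T^{-\nu}\big).
\]
By Lemma~\ref{lem:update} and $\nu\le2$,
\[
\theta T\ge\tfrac45\omega t,\qquad\theta mT^2\le t^2,\qquad\theta T\sqrt m\le t,\qquad\theta T^{-\nu}\le m^{\nu/4-1/2}t^{-\nu}\le t^{-\nu}.
\]
These bounds and \eqref{move} yield \eqref{step}.
\end{proof}

\subsection{The global rate}

\begin{lemma}\label{lem:cycle}
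Consider a cycle with $\gamma\ge\bar\gamma(\ell)/\kappa$, where $\kappa\ge1$, in which $\phi_k\le\phi$ for all $k$. There is a constant $C_1$, depending only on $\rho$ and $\kappa$, such that
\begin{equation}\label{cycle}
\Delta_{k_1}\le\frac{\Delta_{k_0}}{16}+C_1\Big(\frac{\gamma D^2}{\ell^2}+\frac{\Lambda}{\ell^{1+\nu}}+\frac{\Delta_0+LD^2}{\ell^3}+\ell^2\phi\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\eta=\rho/1000$, $\chi=\eta K^{-3/2}$ and $\tau=\chi\ell/6$. If $\tau<1$, then $\Delta_{k_1}\le\Delta_0\le(6/\chi)^3\Delta_0/\ell^3$, and \eqref{cycle} holds. So assume $\tau\ge1$, and define
\[
t_{k_0}=\tau,\qquad t_{k+1}=t_k+\eta\omega_k,\qquad E_k=N_k+\frac4\eta t_k^2\Delta_k .
\]
Then $\tau\le t_k\le\ell$ for $k_0\le k\le k_1$. By \eqref{det} and the inequality of arithmetic and geometric means, $\sum_k\omega_k\ge\ell K^{-3/2}$. Hence $t_{k_1}\ge\chi\ell$.

Apply Lemma~\ref{lem:step} with $t=t_k$, and note that
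\begin{align*}
2000\,t_k^2\delta_k&=\frac4\eta t_k^2(\Delta_k-\Delta_{k+1})+4000\,t_k^2\phi_k,\\
\frac4\eta(t_{k+1}^2-t_k^2)\Delta_{k+1}&=4\omega_k(2t_k+\eta\omega_k)\Delta_{k+1}\le12\,\omega_kt_k\Delta_k .
\end{align*}
Since $N_k\le E_k$ and $\varepsilon$ is nonincreasing, we obtain
\[
E_{k+1}\le E_k+50\ell\sqrt{\phi E_k}+4000\ell^2\phi+\varepsilon(\tau)\le\big(\sqrt{E_k}+64\ell\sqrt\phi\big)^2+\varepsilon(\tau).
\]
For nonnegative numbers, $(\alpha+\beta)^2+\varepsilon\le(\sqrt{\alpha^2+\varepsilon}+\beta)^2$. Induction on $i$ therefore gives
\[
\sqrt{E_{k_0+i}}\le\sqrt{E_{k_0}+i\,\varepsilon(\tau)}+64\,i\ell\sqrt\phi,\qquad 0\le i\le\ell .
\]
In particular $E_{k_1}\le2E_{k_0}+2\ell\varepsilon(\tau)+2^{13}\ell^4\phi$. We also have $E_{k_0}\le\gamma D^2+\frac4\eta\tau^2\Delta_{k_0}$ and $E_{k_1}\ge\frac4\eta\chi^2\ell^2\Delta_{k_1}$. Thus
\[
\Delta_{k_1}\le\frac{\Delta_{k_0}}{18}+\frac{\eta}{2\chi^2\ell^2}\big(\gamma D^2+\ell\,\varepsilon(\chi\ell/6)+2^{12}\ell^4\phi\big).
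\]
Substituting the definition of $\varepsilon$ gives \eqref{cycle}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as} hold. Suppose that, for some $\kappa\ge1$, $a\ge0$ and $0<p\le3$,
\[
\gamma_j\ge\frac{\bar\gamma(2^j)}{\kappa}\quad\text{for all }j,\qquad\phi_k\le\frac{a^2}{(k+1)^{p+2}}\quad\text{for all }k .
\]
Then, for every $k\ge1$, the iterates of Algorithm~\ref{alg:main} satisfy
\begin{equation}\label{main}
F(x^k)-F^*\le C\Bigg(\frac{D^2}{k^4}\sum_{j:\,2^j\le k}4^j\gamma_j+\frac{SD^{2+\nu}}{k^{1+\nu}}+\frac{\Delta_0+LD^2}{k^3}+\frac{a^2}{k^p}\Bigg),
\end{equation}
where $C$ depends only on $\rho$ and $\kappa$. If $\gamma_j=\bar\gamma(2^j)$, the first term in parentheses is at most
\begin{equation}\label{minterm}
4D^2\min\Big\{\frac L{k^2},\frac{\tr A}{k^3},\frac{n^2L}{k^4}\Big\}.
\end{equation}
The first $k$ iterations use at most $2k$ gradients and at most $(8+4\log_2(40\kappa))k$ trial points.
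\end{theorem}

\begin{proof}
Choose $J\ge0$ with $2^{J+1}-1\le k<2^{J+2}-1$. Then cycles $0,\ldots,J$ are complete, and $k/4<2^J\le k$. In cycle $j$, Lemma~\ref{lem:cycle} applies with $\ell^2\phi=a^22^{-jp}$. Iterating \eqref{cycle} and using monotonicity of $\Delta_k$, we get
\[
\Delta_k\le\frac{\Delta_0}{16^{J+1}}+C_1\sum_{j=0}^J16^{j-J}\Big(\frac{\gamma_jD^2}{4^j}+\frac{\Lambda}{2^{j(1+\nu)}}+\frac{\Delta_0+LD^2}{2^{3j}}+\frac{a^2}{2^{jp}}\Big).
\]
Here $16^{-J}\le256k^{-4}$. For $0\le b\le3$ we have $\sum_{j\le J}16^{j-J}2^{-jb}\le2\cdot2^{-Jb}\le128k^{-b}$. This proves \eqref{main}.

The sum $\sum_{2^j\le k}4^j\bar\gamma(2^j)$ is at most $\frac43Lk^2$, and at most $2k\tr A$. Splitting it at $2^j=n$ shows that it is also at most $(\frac43+2)n^2L$. This proves \eqref{minterm}.

Iteration $i$ needs gradients only at $x^i$ and $z^i$. The first $k$ iterations lie in cycles of total length less than $2k$, so Lemma~\ref{lem:det} bounds the number of trial points.
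\end{proof}

\begin{remark}\rm
No problem constant has to be known to obtain the exponents. Fix any $\gamma>0$.
\begin{itemize}
\item The choice $\gamma_j=\gamma$ is covered with $\kappa=\max\{1,L/\gamma\}$. It gives $O(1/k^2)$ when $\nu\ge1$ and $\phi_k=O(1/k^4)$. With only a Lipschitz gradient, it gives $O(1/k)$ when $\phi_k=O(1/k^3)$.
\item The choice $\gamma_j=\gamma2^{-j}$ is covered with $\kappa=\max\{1,\tr A/\gamma\}$. It gives $O(1/k^3)$ when $\nu=2$ and $\phi_k=O(1/k^5)$.
\end{itemize}
\end{remark}

\begin{remark}\rm
Consider sparse logistic regression,
\[
f(x)=\frac1N\sum_{i=1}^N\psi(b_i\ip{a_i}{x}),\qquad\psi(u)=\log(1+\mathrm e^{-u}),\qquad g(x)=\lambda\|x\|_1,
\]
with $b_i=\pm1$ and $\|a_i\|\le1$. Since $\psi''\le\frac14$ and $|\psi''''|\le\frac18$, we may take $A=\frac1{4N}\sum_ia_ia_i^\top$, $L=\frac14$, $\nu=2$ and $S=\frac18$. Then $\tr A\le\frac14$. For $x^0=0$ we have $\Delta_0\le\log2$, and $D=2\log2/\lambda$ is valid. With $\gamma_j=2^{-j}$ and $\phi_k\le(k+1)^{-5}$, Theorem~\ref{th:main} gives
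\[
F(x^k)-F^*\le C'\,\frac{1+D^4}{k^3},
\]
where $C'$ depends only on $\rho$.
\end{remark}

\subsection{Sharpness of the bounds}

Theorem~\ref{th:main} prescribes the matrices and asks for smaller errors than \cite{ST}. Parts (a) and (b) below show that restrictions of both kinds are needed for a uniform bound. Part (c) shows that \eqref{minterm} is attained.

\begin{proposition}\label{pr:sharp}
Fix $k\ge1$. Each statement below holds for some problem with a convex quadratic $f$, $L=1$ and $A=I$.
\begin{enumerate}
\item[(a)] With $D=1$, the exact method with $H_i=I$ for all $i$ has $\Delta_k\ge1/(16k)$.
\item[(b)] Let $b>0$ and $\phi_i=(i+1)^{-b}$. With $D=1$, some run of Algorithm~\ref{alg:main} with $\gamma_j=1$ has $\Delta_k=\frac12k^{-b/2}$. The same holds for $\gamma_j=2^{-j}$ with $\Delta_k=\frac12k^{-(b+1)/2}$.
\item[(c)] With $n=4k+1$, the exact Algorithm~\ref{alg:main} has $\Delta_k\ge3D^2/(128(2k+1)^2)$ for every choice of the $\gamma_j$.
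\end{enumerate}
\end{proposition}

\begin{proof}
For (a) and (b), take $n=1$, $g=0$, $f(x)=\epsilon x^2/2$ and $x^0=1$. In (a), let $\epsilon=1/(2k)$. All steps are accepted, and $x^k=(1-\epsilon)^k\ge\frac12$.

In (b), let $\epsilon=k^{-b/2}$ or $\epsilon=k^{-(b+1)/2}$, respectively. As long as all steps are zero, $G_i\ge\gamma_j$ in cycle $j$. For $i<k$ the optimal model decrease is then at most $\epsilon^2/(2\gamma_j)\le\phi_i$, because $2^j\le i+1\le k$. So the zero step satisfies \eqref{inexact}, and it is accepted.

For (c) we use \cite[Theorem 2.1.7]{Nes}. It provides a convex quadratic $f$ on $\R^{2q+1}$, with $L=1$ and minimizer $x^*\neq0$, that has the following property. If $u^0=0$ and each $u^i$ lies in the span of $\nabla f(u^0),\ldots,\nabla f(u^{i-1})$, then $f(u^q)-f(x^*)\ge3\|x^*\|^2/(32(q+1)^2)$.

Take $q=2k$ and $x^0=0$. Let $g$ be the indicator of the ball of radius $\|x^*\|$ about $0$, so that $D=2\|x^*\|$ is valid. Let $\mathcal V$ be the span of the gradients computed so far. Inductively, $x^i\in\mathcal V$, and $G_i$ is a positive multiple of $I$ plus a symmetric matrix with range in $\mathcal V$. Projection onto $\mathcal V$ then does not increase the model, so every trial point lies in $\mathcal V$, and \eqref{update} preserves the form of $G_i$. At most $2k$ gradients precede $x^k$, which gives the bound.
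\end{proof}

In (c), all three entries of the minimum in \eqref{minterm} have order $1/k^2$, and the remaining terms of \eqref{main} are $O(D^2/k^3)$. So none of the three entries can be multiplied by a factor that tends to zero with $k$.

\section{Random subproblem accuracy and coordinate descent}\label{sec:rcd}

Now let $g(x)=\sum_ig_i(x_i)$ be separable. Randomized coordinate descent starts at $u_0=x$. At each step it minimizes $Q(H,\cdot,x)$ exactly along one coordinate, chosen uniformly at random. The first condition in \eqref{inexact} then holds automatically. The following estimate is a version of a result of Richt\'arik and Tak\'a\v{c} \cite{RT}.

\begin{lemma}\label{lem:rcd}
Write $Q(u)=Q(H,u,x)$ and $Q^*=\min Q$, and let $\zeta\ge\max_iH_{ii}/\lambda_{\min}(H)$. Then
\[
\mathbb E[Q(u_l)-Q^*]\le\exp\big(-l/(n\zeta)\big)\,(F(x)-Q^*).
\]
\end{lemma}

\begin{proof}
Let $u$ be the current point, $u^+$ the next one and $u^*$ the minimizer. Let $d=\nabla f(x)+H(u-x)$. By separability, for every $h$,
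\[
n\big(\mathbb E[Q(u^+)\mid u]-Q(u)\big)\le\ip{d}{h}+\tfrac12\zeta\lambda_{\min}(H)\|h\|^2+g(u+h)-g(u).
\]
Take $h=(u^*-u)/\zeta$. Since $\zeta\ge1$ and $g$ is convex, the right-hand side is at most $(Q^*-Q(u))/\zeta$. Each step thus multiplies the expected error by at most $1-1/(n\zeta)$.
\end{proof}

\begin{theorem}\label{th:rcd}
Let Assumptions~\ref{as} hold with the same constants for every realization. Let $\gamma_j\ge\bar\gamma(2^j)/\kappa$ with $\kappa\ge1$, and let $0<q<1$. Number the subproblems of the whole run $i=1,2,\ldots$, and apply
\[
l_i=\big\lceil n\zeta_i\log(8i^7/q)\big\rceil
\]
coordinate steps to the $i$th one, with $\zeta_i$ as in Lemma~\ref{lem:rcd}. Then, with probability at least $1-q$, bound \eqref{main} holds for all $k\ge1$ with $p=3$ and $a^2=\Delta_0/\rho$.
\end{theorem}

\begin{proof}
Condition on the past, and apply Lemma~\ref{lem:rcd} and Markov's inequality. The error in subproblem $i$ exceeds $1/(4i^5)$ times its optimal model decrease with probability at most $q/(2i^2)$. With probability at least $1-q$, this happens for no $i$. We argue on that event.

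Let $\phi_k$ be the larger of the actual errors at $x^{k+1}$ and $z^k$. This choice is allowed by the observation after Lemma~\ref{lem:trial}. The subproblems of iteration $k$ have numbers $i\ge k+1$, so \eqref{t0} gives
\[
\phi_k\le\frac{\delta_k}{4(k+1)^5}\le\frac{\Delta_0}{2\rho(k+1)^5}+\frac{\phi_k}{2}.
\]
Hence $\phi_k\le\Delta_0/(\rho(k+1)^5)$, and Theorem~\ref{th:main} applies.
\end{proof}

By Lemma~\ref{lem:det}, the value $\zeta_i=2^j(2+2^jL/\gamma_j)$ is always valid in cycle $j$. For the choices of $\gamma_j$ above, the total number of coordinate steps is therefore polynomial in $k$.

Suppose in addition that $\sigma I\preceq H_k\preceq MI$, as in \cite{ST}. Then $\zeta_i=M/\sigma$ is valid. For constant $\gamma_j$ and $\nu\ge1$, accuracy $\epsilon$ then takes $O\big(n(M/\sigma)\epsilon^{-1/2}\log\frac1{\epsilon q}\big)$ coordinate steps. The dependence on $\epsilon$ is $\epsilon^{-1}\log\frac1\epsilon$ in \cite{ST} and $\epsilon^{-1}$ in \cite{LW}. Our steps are more expensive, however. The matrix $G_k$ is a multiple of $I$ plus a matrix of rank at most $2k$, so one step costs $O(\min\{k,n\})$ operations. The gain is mainly in function and gradient evaluations.

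\section{Conclusion}

With damped BFGS matrices, the inexact scheme of Scheinberg and Tang converges at the rate $O(1/k^2)$ under a Lipschitz Hessian and $O(1/k^3)$ under a Lipschitz third derivative. Their model, error criterion and acceptance test are unchanged. The Lipschitz condition on $g$ and the eigenvalue assumptions are not needed.

The analysis keeps their assumption that the iterates are bounded. It uses every curvature pair of the current cycle, so it does not cover BFGS with a fixed memory. When only the gradient is Lipschitz, it does not improve the exponent. The constant $C$ is very large and has not been optimized, and we report no numerical experiments.

\end{document}
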